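\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\kk}{\mathbf k}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Local Construction of Polynomial State Feedback\\ with Prescribed Smith Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenbrock's theorem lists the Smith forms that state feedback can give to a reachable linear system over a field. We prove it for systems that depend polynomially on one parameter $\lambda$ and are reachable for every $\lambda$, over an algebraically closed field $K$ of characteristic zero. If a matrix polynomial $C(\lambda)$ satisfies Rosenbrock's inequalities at each parameter value, then a single polynomial feedback gives the closed loop the Jordan form of $C(\lambda)$ at all parameter values. Both the controllability indices and the Jordan structure may jump. The closed loop can moreover be made unimodularly similar to $C$ if the inequalities are strict for generic $\lambda$, or if $C$ is in Frobenius form. The latter case determines all Smith forms over $K[\lambda,z]$ that feedback can produce.

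\medskip\noindent
\emph{Key words:} matrix polynomial, Smith form, state feedback, Rosenbrock's theorem, strong approximation.

\noindent
\emph{AMS subject classifications:} 15A21, 15A54, 93B25, 93B55.
\end{abstract}

\section{Introduction}

The behavior of a linear system $\dot x=Cx$ is governed by the Smith form of $zI-C$, which records the eigenvalues of $C$ and the lengths of its Jordan chains. In a control system $\dot x=Ax+Bu$ this structure can be altered, since the state feedback $u=Fx$ replaces $A$ by $A+BF$. Rosenbrock \cite{Ros} determined exactly how far it can be altered. If $(A,B)$ is reachable and $\phi_1,\phi_2,\dots$ are the invariant factors of $zI-C$, then some $A+BF$ is similar to $C$ if and only if
\begin{equation}\label{eq:ros}
 \rank[B,AB,\dots,A^{j-1}B]\ \ge\ \sum_i\min(j,\deg\phi_i),\qquad (j\ge1).
\end{equation}

In many applications the entries of $A$ and $B$ are polynomials in a variable $\lambda$, which may be a physical parameter or a delay operator. The feedback should then be a polynomial in $\lambda$ as well. Condition \eqref{eq:ros} is necessary at each value of $\lambda$, but both of its sides can jump. A feedback computed over the field of rational functions will in general have poles at such jumps. The question is whether the solutions that exist at the individual points can be replaced by one polynomial solution.

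Work on this question has concentrated on the characteristic polynomial and on cyclic closed loops. Morse \cite{Mor} showed that over a principal ideal domain one can assign any characteristic polynomial that splits into linear factors; see \cite{BKU} for other rings. Byrnes \cite{Byr} treated families with constant controllability indices. Bumby, Sontag, Sussmann and Vasconcelos \cite{BSSV} showed that over $\RR[\lambda]$ feedback cannot always make a system reachable from a single input, and raised the same question for $\CC[\lambda]$. That question is studied in \cite{Sch,SS}, and versions for continuous families are given in \cite{SW}. Brewer, Klingler and Schmale \cite{BKS} proved that every characteristic polynomial can be assigned over $\CC[\lambda]$. We know of no earlier result that assigns general invariant factors when the controllability indices jump.

Our starting point is the construction of Wilkening and Yu \cite{WY} for the Smith form of a matrix polynomial. They solve the problem at each prime, combine the local multipliers by B\'ezout's identity, and then remove the extraneous zeros that this creates in the determinant. We follow the same plan for the equation
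\begin{equation}\label{eq:syl}
 AV+BW=VC,
\end{equation}
whose solutions with $V$ unimodular give feedback matrices $F=WV^{-1}$. The difficulty lies in the last step. In \cite{WY} the extraneous zeros are removed by a triangular factorization, which would destroy \eqref{eq:syl}. We show instead that, on suitable affine subspaces of solutions, $\det V$ becomes a determinant of Hankel blocks with independent entries. The corner entries of these blocks can be used to remove the zeros.

Let $K$ be algebraically closed of characteristic zero, and let $A,B,C$ be matrices over $K[\lambda]$. Suppose that at every point of $K$ the pair $(A,B)$ is reachable and \eqref{eq:ros} holds. In Section~\ref{sec:main} we prove the following.
\begin{itemize}
\item There is a polynomial $F$ such that $A+BF$ and $C$ have the same Jordan form at every point, and are even similar near every point (Theorem~\ref{thm:local}).
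\item If \eqref{eq:ros} is strict for generic $\lambda$ and $1\le j<\deg\phi_1$, then $F$ can be chosen so that $A+BF$ is unimodularly similar to $C$ (Theorem~\ref{thm:strict}).
\item The same holds without strictness if $C$ is in Frobenius form. Thus \eqref{eq:ros} characterizes the Smith forms that $zI-A-BF$ can have over $K[\lambda,z]$ (Theorem~\ref{thm:smith}).
\end{itemize}
Section~\ref{sec:ex} gives consequences for deadbeat control and for the inverse problem for monic matrix polynomials. It also shows that unimodular similarity can fail without an additional hypothesis, and that the results fail over $\RR$.

\section{Preliminaries}

We first recall the theory over a field $\FF$ and put it in the coordinates that we shall use. We then collect the facts on approximation that connect local and global solutions.

\subsection{Smith Forms and Feedback}

Let $A\in\FF^{n\times n}$ and $B\in\FF^{n\times m}$, and put $r_j=\rank[B,AB,\dots,A^{j-1}B]$. The pair is \emph{reachable} if $r_n=n$. Its \emph{controllability indices} $\kappa_1\ge\dots\ge\kappa_m\ge0$ are then defined by $r_j=\sum_i\min(j,\kappa_i)$.

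For $C\in\FF^{n\times n}$ we list the invariant factors of $zI-C$ with the largest first, so that $\phi_{i+1}\mid\phi_i$. Factors equal to $1$ are added or omitted as convenient. We put
\[
 \nu_i=\deg\phi_i,\qquad \rho_j=\sum_i\min(j,\nu_i).
\]

The pair $(A_\kappa,B_\kappa)$ acts on coordinates $x_{i,\alpha}$, $0\le\alpha<\kappa_i$. The $(i,\alpha)$ coordinate of $A_\kappa x+B_\kappa u$ is $x_{i,\alpha+1}$ if $\alpha<\kappa_i-1$, and is $u_i$ if $\alpha=\kappa_i-1$. The following results are due to Brunovsk\'y \cite{Bru} and Rosenbrock \cite{Ros}; see \cite{Zab} for arbitrary fields.

\begin{theorem}\label{thm:field}
Let $(A,B)$ be reachable over $\FF$.
\begin{enumerate}
\item There are invertible $U,G$ and a matrix $F_*$ with $U(A+BF_*)U^{-1}=A_\kappa$ and $UBG=B_\kappa$.
\item Some $A+BF$ is similar to $C$ if and only if $r_j\ge\rho_j$ for all $j$, or equivalently
\begin{equation}\label{eq:dom}
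 \kappa_1+\dots+\kappa_l\le\nu_1+\dots+\nu_l,\qquad(1\le l\le m).
\end{equation}
\end{enumerate}
\end{theorem}

We call $(\kappa,\phi)$ \emph{admissible} if $\sum\kappa_i=\sum\nu_i$ and these inequalities hold. Then $\kappa_1\le\nu_1$, and $\phi_i=1$ for $i>m$. For $j\ge\nu_1$ we necessarily have $r_j=\rho_j=n$. We call admissible data \emph{strict} if
\begin{equation}\label{eq:strict}
 r_j>\rho_j,\qquad(1\le j<\nu_1).
\end{equation}

We use two standard facts about the module $T=\bigoplus_i\FF[z]/(\phi_i)$. The $i$th invariant factor of a submodule divides $\phi_i$, and a cyclic submodule of dimension $\nu_1$ is a direct summand. By repeated use of the second fact, any submodule with invariant factors $\phi_1,\dots,\phi_l$ is a direct summand.

\subsection{Krylov Bases}\label{sec:krylov}

An $m\times m$ matrix polynomial $D(z)$ over a commutative ring is \emph{$\kappa$-monic} if, for each $i$, column $i$ of $D-\diag[z^{\kappa_1},\dots,z^{\kappa_m}]$ has degree less than $\kappa_i$. Modulo the rows of $D$, every row vector has a unique remainder whose $i$th entry has degree less than $\kappa_i$. Computing it requires no division of coefficients. Hence the quotient $M(D)$ by the rows of $D$ has the basis $z^\alpha e_i$, $0\le\alpha<\kappa_i$.

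The formula
\begin{equation}\label{eq:DF}
 D_{ii'}=\delta_{ii'}z^{\kappa_i}-\sum_{\alpha<\kappa_{i'}}F_{i,(i',\alpha)}z^\alpha
\end{equation}
is a bijection between feedback matrices $F$ and $\kappa$-monic matrices $D$. Multiplication by $z$ on $M(D)$ is given by $A_\kappa+B_\kappa F$, acting on rows. Over a field, $D$ and $zI-A_\kappa-B_\kappa F$ therefore have the same nonconstant invariant factors.

For $f=(f_1,\dots,f_m)\in T^m$ we define the \emph{Krylov determinant}
\[
 \Delta(f)=\det\big[z^\alpha f_i\big]_{1\le i\le m,\ 0\le\alpha<\kappa_i},
\]
computed in the monomial basis of $T$. If $\Delta(f)\ne0$, we can expand each $z^{\kappa_i}f_i$ in the basis $z^\alpha f_{i'}$. This gives a $\kappa$-monic matrix $D_f$ with $M(D_f)\cong T$, whose coefficients are polynomials in $f$ divided by $\Delta(f)$. Rescaling $f$ does not change $D_f$. Every $\kappa$-monic $D$ with $M(D)\cong T$ arises in this way, with $f_i$ the image of $e_i$. In particular, $\Delta$ is a nonzero polynomial when $(\kappa,\phi)$ is admissible.

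Now identify $T$ with the space of row vectors on which $z$ acts as $C$. For the pair $(A_\kappa,B_\kappa)$, the solutions of \eqref{eq:syl} are parametrized by $f\in T^m$: row $(i,\alpha)$ of $V$ is $f_iC^\alpha$, and row $i$ of $W$ is $f_iC^{\kappa_i}$. A general reachable pair is reduced to this one by
\begin{equation}\label{eq:change}
 (V,W)\mapsto\big(UV,\ G^{-1}(W-F_*V)\big),\qquad F\mapsto G^{-1}(F-F_*)U^{-1}.
\end{equation}
Thus, \emph{on the solution space of \eqref{eq:syl}, $\det V$ equals $\Delta$ up to a linear change of variables and a nonzero constant factor.} Parametrizations of this kind are well known; see \cite{BPZ}.

\subsection{Approximation and B\'ezout's Identity}

From now on $K$ is algebraically closed of characteristic zero, $R=K[\lambda]$ and $L=K(\lambda)$. For $a\in K$ let $\OO_a=K[[\lambda-a]]$, and let $L_a$ be its field of fractions. Two elements of $L_a$ are \emph{close} if they agree to high order at $a$.

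The letter $S$ always denotes a nonempty finite subset of $K$, and $R_S$ is the ring of rational functions with no poles in $K\setminus S$. Evaluation at $\lambda=a$ is written $A(a)$, $\phi_i(a)$, and so on. We use three elementary facts.
\begin{itemize}
\item Given $x_a\in L_a$ for $a\in S$, some $x\in R_S$ is arbitrarily close to every $x_a$. It can also be made close to given elements of $\OO_b$ at finitely many $b\notin S$. This is the Chinese remainder theorem.
\item Every unit of $\OO_a$ has a $k$th root for each $k\ge1$. If the unit is close to $1$, the root can be taken close to $1$.
\item A nonzero polynomial does not vanish identically on a nonempty open subset of $L_a^N$.
\end{itemize}
The next lemma is a form of strong approximation outside a subset of codimension two, which is known over number fields \cite{CX}.

\begin{lemma}\label{lem:coprime}
Let $g_1,\dots,g_s\in L[X_1,\dots,X_N]$ have greatest common divisor $1$. There is a finite set $S_0$ with the following property. If $S\supset S_0$ and $\Omega_a\subset L_a^N$ is nonempty and open for each $a\in S$, then there is $x\in R_S^N$, lying in every $\Omega_a$, such that the $g_i(x)$ belong to $R_S$ and generate its unit ideal.
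\end{lemma}

\begin{proof}
We put the poles of all coefficients in $S_0$, and assume $g=g_1\ne0$. If $g\in L$, it suffices to add its zeros to $S_0$.

Otherwise, some linear combination $g'$ of the $g_i$ is prime to $g$, since each irreducible factor of $g$ excludes only a proper subspace of combinations. After a linear change of variables, the leading coefficient of $g$ in $X_N$ lies in $L$. Write $X'=(X_1,\dots,X_{N-1})$. B\'ezout's identity in $L(X')[X_N]$, with denominators cleared, gives
\[
 ug+u'g'=w,\qquad 0\ne w\in L[X'].
\]
Enlarge $S_0$ so that all these data, the inverse change of variables, and the inverse of that leading coefficient have no poles outside $S_0$.

Shrink each $\Omega_a$ to a product of open sets on which $w$ has no zero, and choose $x'\in R_S^{N-1}$ in their projections. Then $w(x')$ vanishes at only finitely many $b\notin S$. At each such $b$, the polynomial $g(x',X_N)$ specializes to a nonzero polynomial in $X_N$. Choose $x_N\in R_S$ in the required open sets so that $x_N(b)$ is not one of its roots. Then $g(x)$ and $g'(x)$ have no common zero outside $S$.
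\end{proof}

\section{A Construction of a (Global) Feedback}\label{sec:main}

A pair $A\in R^{n\times n}$, $B\in R^{n\times m}$ is called reachable if $(A(a),B(a))$ is reachable for every $a\in K$. Given also $C\in R^{n\times n}$, we write $r_j(a)$ and $\rho_j(a)$ for the numbers attached to $(A(a),B(a))$ and $C(a)$. The symbols $r_j,\kappa_i,\rho_j,\phi_i,\nu_i$ without an argument refer to the \emph{generic} data, computed over $L$. By Gauss's lemma, $\phi_i\in R[z]$. Our results are as follows.

\begin{theorem}\label{thm:local}
Let $K$ be algebraically closed of characteristic zero, let $(A,B)$ be reachable over $R=K[\lambda]$, and let $C\in R^{n\times n}$. The following conditions are equivalent.
\begin{enumerate}
\item $r_j(a)\ge\rho_j(a)$ for all $a\in K$ and all $j\ge1$.
\item There is $F\in R^{m\times n}$ such that $zI-A(a)-B(a)F(a)$ and $zI-C(a)$ have the same Smith form for every $a\in K$.
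\item There is $F\in R^{m\times n}$ such that, for every $a\in K$, the equation $(A+BF)V=VC$ has a solution $V\in R^{n\times n}$ with $\det V(a)\ne0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:strict}
In the setting of Theorem~\ref{thm:local}, suppose that condition (1) holds and that the generic data satisfy \eqref{eq:strict}. Then there are $F\in R^{m\times n}$ and $V\in R^{n\times n}$ with $\det V=1$ and $A+BF=VCV^{-1}$.
\end{theorem}

\begin{theorem}\label{thm:smith}
Let $K$ and $(A,B)$ be as in Theorem~\ref{thm:local}. Let $\phi_1,\dots,\phi_n\in R[z]$ be monic in $z$, with $\phi_{i+1}\mid\phi_i$ and with degrees $\nu_i$ of sum $n$. The following conditions are equivalent.
\begin{enumerate}
\item $r_j(a)\ge\sum_i\min(j,\nu_i)$ for all $a\in K$ and all $j\ge1$.
\item For some $F\in R^{m\times n}$, the matrix $A+BF$ is similar over $R$ to the direct sum of the companion matrices of the nonconstant $\phi_i$.
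\item For some $F\in R^{m\times n}$ and some unimodular matrices $E_1,E_2$ over $K[\lambda,z]$,
\[
 zI-A-BF=E_1\diag[\phi_n,\dots,\phi_1]\,E_2 .
\]
\end{enumerate}
\end{theorem}

The construction has five steps.
\begin{itemize}
\item Step 1. Solve the problem in power series at each point.
\item Step 2. Show that local solutions can be combined one group of variables at a time.
\item Step 3. Remove the extraneous zeros of $\det V$ when the data are strict. This proves Theorem~\ref{thm:strict}.
\item Step 4. Split the problem wherever an inequality is an equality. This proves Theorem~\ref{thm:local}.
\item Step 5. Apply Theorem~\ref{thm:local} to a nilpotent matrix, and build unimodular multipliers from its Jordan chains. This proves Theorem~\ref{thm:smith}.
\end{itemize}

\subsection{Local Feedback (Step 1)}

Let $\HH$ be the module of solutions $(V,W)$ of \eqref{eq:syl} over $R$. It is free, since $R$ is a principal ideal domain.

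\begin{lemma}\label{lem:local}
Let $(A,B)$ be reachable, and suppose that $r_j(a)\ge\rho_j(a)$ for all $j$. Then there is $(V_a,W_a)\in\HH\otimes\OO_a$ with $\det V_a=1$. Hence $F_a=W_aV_a^{-1}$ has entries in $\OO_a$ and satisfies $(A+BF_a)V_a=V_aC$.
\end{lemma}

\begin{proof}
The map $(V,W)\mapsto AV+BW-VC$ is onto at every point of $K$. Indeed, a matrix $Y$ orthogonal to its image under the trace pairing satisfies $YB=0$ and $YA=CY$. Then $YA^iB=0$ for all $i$, so $Y=0$. The map is therefore onto over $R$, and every solution at $a$ is the value of an element of $\HH$.

By Theorem~\ref{thm:field} there is a solution at $a$ with $V(a)$ invertible. Lift it to $\HH$, and divide it by an $n$th root of the unit $\det V\in\OO_a$.
\end{proof}

In particular, the generic data are then admissible, by Theorem~\ref{thm:field} over $L_a$.

\subsection{From Local to Global (Step 2)}

Interpolating the pairs $(V_a,W_a)$ gives a solution of \eqref{eq:syl} whose determinant may vanish at new points. We must therefore interpolate while keeping the determinant fixed.

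\begin{definition}
A polynomial $P\in L[X_1,\dots,X_N]$ has the \emph{approximation property} if there is a finite set $S_0$ for which the following holds. Let $S\supset S_0$, let $c$ be a unit of $R_S$, and let $x_a\in L_a^N$ satisfy $P(x_a)=c$ for $a\in S$. Then there is $x\in R_S^N$, arbitrarily close to every $x_a$, with $P(x)=c$.
\end{definition}

The property is preserved by invertible linear changes of variables over $L$ and by multiplication by nonzero elements of $L$, since these only enlarge $S_0$. It is also preserved by adding variables on which $P$ does not depend. The next lemma is an elementary case of the fibration method for strong approximation; compare \cite{CTX}.

\begin{lemma}\label{lem:fibre}
Let $X$ and $Y$ be two groups of variables, and let $P\in L[X,Y]$ be nonzero and homogeneous of positive degree in $Y$. Suppose that $P$ has no nonconstant factor in $L[X]$. Suppose also that, for some nonzero $g\in L[X]$, the polynomial $P(x,Y)$ has the approximation property for every $x$ over $L$ with $g(x)\ne0$. Then $P$ has the approximation property.
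\end{lemma}

\begin{proof}
The coefficients of $P$, as a polynomial in $Y$, have greatest common divisor $1$. Take $S_0$ from Lemma~\ref{lem:coprime}, and let $P(x_a,y_a)=c$ for $a\in S$. Choose $x$ over $R_S$, close to every $x_a$, so that $g(x)\ne0$ and the coefficients of $P(x,Y)$ generate the unit ideal of $R_S$. Then $P(x,y_a)/c$ is close to $1$. After multiplying $y_a$ by a scalar close to $1$, we have $P(x,y_a)=c$.

Let $S'$ be the union of $S$ and the exceptional set of $P(x,Y)$. For $b\in S'\setminus S$, the polynomial $P(x,Y)$ does not specialize to zero at $b$. So it takes a unit value at some vector $y_b$ over $\OO_b$. Multiplying $y_b$ by a unit, we make that value $c$.

The approximation property of $P(x,Y)$ now gives $y$ over $R_{S'}$, close to all $y_a$ and $y_b$, with $P(x,y)=c$. Being close to $y_b$, it has no pole at $b$. Thus $y$ has entries in $R_S$.
\end{proof}

\subsection{Removal of Extraneous Zeros (Step 3)}

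Let $\kk=(k_1,\dots,k_t)$ be nonnegative integers with sum $k$, and let $\eta_{s,l}$ be independent variables. Define
\[
 H_\kk=\det\big[\eta_{s,\alpha+\beta}\big],
\]
where the rows are indexed by $(s,\alpha)$ with $0\le\alpha<k_s$, and the columns by $0\le\beta<k$. The matrix is a stack of Hankel blocks. The empty determinant is $1$.

\begin{lemma}\label{lem:hankel}
For $k\ge1$, the polynomial $H_\kk$ is irreducible and has the approximation property.
\end{lemma}

\begin{proof}
We discard the $k_s$ that are zero and use induction on $k$. The case $k=1$ is clear, so let $k\ge2$. Note that a local solution of $H_\kk=c$ can be moved slightly so that a given nonzero homogeneous polynomial does not vanish on it. To do so, perturb it and then rescale by a $k$th root close to $1$.

\emph{Several blocks.} Let $t\ge2$. The variable $Y_s=\eta_{s,k_s+k-2}$ occurs only once in the matrix, in the last column. Writing $X$ for the other variables, we have
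\[
 H_\kk=\sum_s p_s(X)Y_s+p_0(X),\qquad p_s=\pm H_{\kk-e_s}.
\]
The polynomials $p_1,\dots,p_t$ are irreducible by induction. No two are proportional, as their degrees in the separate blocks differ. So they are coprime, and $H_\kk$ is irreducible.

Given local solutions $(x_a,y_a)$, we may assume $p_1(x_a)\ne0$. Lemma~\ref{lem:coprime} gives $x$ close to every $x_a$, and $v\in R_S^t$ with $\sum p_s(x)v_s=1$. A small change in the first entry of $y_a$ restores $H_\kk(x,y_a)=c$. With $x$ and $v$ fixed, choose $y\in R_S^t$ sufficiently close to every $y_a$. Then
\[
 \big(x,\ y+(c-H_\kk(x,y))\,v\big)
\]
is the required solution.

\emph{One block.} Write $X=(\eta_0,\dots,\eta_{2k-4})$, $\sigma=\eta_{2k-3}$ and $\tau=\eta_{2k-2}$. The leading minors $p=H_{k-1}$ and $q=H_{k-2}$ depend only on $X$. They are coprime, since $p$ is irreducible and $q$ is nonzero of smaller degree. We have
\begin{equation}\label{eq:sylv}
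 H_k=p\tau+p_0(X,\sigma),\qquad qH_k=p\,w(X,\tau)-\big(q\sigma+u(X)\big)^2,
\end{equation}
where $p_0,w,u$ have integer coefficients. The second formula is Sylvester's identity for the four minors that border $q$, two of which are equal by symmetry. It shows that the coefficient of $\sigma^2$ in $H_k$ is $-q$. A factor of $H_k$ that is free of $\tau$ divides $p$, so it is free of $\sigma$ and divides $q$. It is therefore constant, and $H_k$ is irreducible.

Given local solutions $(x_a,\sigma_a,\tau_a)$, we may assume $p(x_a)\ne0$. By Lemma~\ref{lem:coprime}, choose $x$ close to every $x_a$ so that $p(x)$ and $q(x)$ have no common zero outside $S$. At each of the finitely many zeros $b\notin S$ of $p(x)$, both $c$ and $q(x)$ are units of $\OO_b$. So we can define
\[
 \sigma_b=\frac{\sqrt{-c\,q(x)}-u(x)}{q(x)}\in\OO_b .
\]
Choose $\sigma\in R_S$ close to every $\sigma_a$, with $\sigma\equiv\sigma_b$ modulo $p(x)\OO_b$ for each such $b$. Setting $\tau=0$ in \eqref{eq:sylv} gives $p_0(x,\sigma)\equiv c$ modulo $p(x)\OO_b$. Hence
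\[
 \tau=\frac{c-p_0(x,\sigma)}{p(x)}
\]
lies in $R_S$. It is close to every $\tau_a$ by continuity, and $H_k(x,\sigma,\tau)=c$.
\end{proof}

We can now prove the proposition on which all three theorems rest.

\begin{proposition}\label{prop:krylov}
Let $(\kappa,\phi)$ be strict admissible data over $L$, with $n\ge1$. Then the Krylov determinant $\Delta$ has the approximation property.
\end{proposition}

\begin{proof}
We use induction on $n$. Since $\Delta$ does not involve the $f_i$ with $\kappa_i=0$, we may assume that all $\kappa_i$ are positive. If $m=1$, strictness forces $n=1$, and $\Delta$ is linear. So let $m\ge2$.

\emph{(a) The hypersurface $\Delta=0$ is irreducible over the algebraic closure of $L$.} Let $E$ be the $n$-dimensional space of polynomial vectors $g=(g_1,\dots,g_m)$ with $\deg g_i<\kappa_i$. Then $\Delta(f)=0$ if and only if $\sum g_if_i=0$ for some nonzero $g\in E$. We sort the pairs $([g],f)\in\mathbb P(E)\times T^m$ that satisfy this equation by
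\[
 \gamma=\gcd(g_1,\dots,g_m,\phi_1).
\]
There are finitely many possible $\gamma$, and $j=\deg\gamma$ satisfies $j<\kappa_1\le\nu_1$.

The vectors in $E$ divisible by $\gamma$ form a space of dimension $\sum\max(\kappa_i-j,0)=n-r_j$. For fixed $g$, the image of $f\mapsto\sum g_if_i$ is $\gamma T$, which has dimension
\[
 n-\sum_i\deg\gcd(\gamma,\phi_i)\ \ge\ n-\rho_j .
\]
So the pairs belonging to $\gamma$ have dimension at most
\[
 (n-r_j-1)+(mn-n+\rho_j)=mn-1-(r_j-\rho_j).
\]
By \eqref{eq:strict} this is at most $mn-2$ unless $\gamma=1$. The pairs with $\gamma=1$ form a vector bundle over an open subset of $\mathbb P(E)$, which is irreducible. Every component of $\Delta=0$ has dimension $mn-1$, so it is the closure of the image of this bundle. This proves (a).

\emph{(b) Fixing the first vector.} Write $T=T_1\oplus T'$, where $T_1=L[z]/(\phi_1)$ has generator $\epsilon$. Put $f'=(f_2,\dots,f_m)$ and $\Delta_1(f')=\Delta(\epsilon,f')$. Let $\Omega$ be the Zariski open set of those $f_1$ whose component in $T_1$ is a unit modulo $\phi_1$. For $f_1\in\Omega$ there is a unique module automorphism $\theta$ of $T$ that sends $\epsilon$ to $f_1$ and is the identity on $T'$. It satisfies
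\begin{equation}\label{eq:theta}
 \Delta(f_1,\theta f')=\det\theta\cdot\Delta_1(f').
\end{equation}
Thus $\Delta_1$ is nonzero, and it is homogeneous of degree $n-\kappa_1>0$. The part of $\Delta=0$ lying over $\Omega$ is isomorphic to $\Omega\times\{\Delta_1=0\}$. By (a), the hypersurface $\Delta_1=0$ is also irreducible.

Over the algebraic closure, each of $\Delta$ and $\Delta_1$ is therefore a constant times a power of one irreducible polynomial. Since $\Delta$ involves $f'$, it has no nonconstant factor depending on $f_1$ alone. By Lemma~\ref{lem:fibre} and \eqref{eq:theta}, it suffices to prove the approximation property for $\Delta_1$.

\emph{(c) Fixing the components in $T'$.} For $i\ge2$ write $f_i=h_i\epsilon+\bar f_i$, with $\deg h_i<\nu_1$ and $\bar f_i\in T'$. Put $k=\nu_1-\kappa_1$.

If $k=0$, the vectors $z^\alpha\epsilon$ with $\alpha<\kappa_1$ span $T_1$. Then $\Delta_1$ is the Krylov determinant of $\bar f$ for the data $(\kappa_2,\dots,\kappa_m)$, $(\phi_2,\dots,\phi_m)$. These data are admissible. They are strict because, for $j<\nu_2$, both $r_j$ and $\rho_j$ have decreased by $j$. The induction hypothesis finishes this case.

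Now let $k\ge1$, and let $E'$ be the space of $(g_2,\dots,g_m)$ with $\deg g_i<\kappa_i$. Let $N$ be the quotient of $T_1$ by the span of $\epsilon,\dots,z^{\kappa_1-1}\epsilon$, so that $\dim N=k$. Then $\Delta_1$ is the determinant of
\[
 E'\to N\oplus T',\qquad g\mapsto\big((g\cdot h)\epsilon,\ g\cdot\bar f\,\big).
\]
It is homogeneous of degree $k$ in $h$, so by (b) it has no nonconstant factor depending on $\bar f$ alone. By Lemma~\ref{lem:fibre} again, we may fix any $\bar f$ over $L$ for which $\Delta_1$ is a nonzero polynomial in $h$. It remains to prove the approximation property for that polynomial.

\emph{(d) Reduction to Hankel blocks.} For such $\bar f$ the map $E'\to T'$ is onto. Its kernel $E_0$ has dimension $k$, and $\Delta_1$ is a nonzero constant times the determinant of the map $E_0\to N$.

Let $\Lambda=\{g\in L[z]^{m-1}:g\cdot\bar f=0\}$, and put $\delta(g)=\max_i(\deg g_i-\kappa_i)$. The module $\Lambda$ has a reduced basis $g^{(s)}$ for this shifted degree \cite[Section~6.3]{Kai}, that is, a basis with
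\[
 \delta\Big(\sum_s q_sg^{(s)}\Big)=\max_s\big(\deg q_s+\delta(g^{(s)})\big).
\]
Keep those $s$ for which $k_s=-\delta(g^{(s)})$ is positive. Since $E_0=\{g\in\Lambda:\delta(g)<0\}$, the vectors $z^\alpha g^{(s)}$ with $0\le\alpha<k_s$ form a basis of $E_0$. In particular $\sum k_s=k$.

For $u\in L[z]$ let $\langle u\rangle$ be the coefficient of $z^{-1}$ in the expansion of $u/\phi_1$ at infinity. If $\deg u<\nu_1$, then $\langle z^\beta u\rangle=0$ for all $0\le\beta<k$ exactly when $\deg u<\kappa_1$. These $k$ functionals are therefore coordinates on $N$. In the chosen bases, the matrix of $E_0\to N$ is
\[
 \big[\eta_{s,\alpha+\beta}(h)\big],\qquad
 \eta_{s,l}(h)=\big\langle z^l\,g^{(s)}\cdot h\big\rangle,\quad 0\le l\le k_s+k-2 .
\]

We claim that the linear forms $\eta_{s,l}$ are independent. A relation among them gives a vector $g=\sum q_sg^{(s)}$ with $\delta(g)\le k-2$ and $\langle g\cdot h\rangle=0$ for all $h$. The pairing $\langle uv\rangle$ is nondegenerate on $L[z]/(\phi_1)$, so $\phi_1$ divides every $g_i$. But $\deg g_i\le\kappa_i+k-2<\nu_1$. Hence $g=0$, and all $q_s$ vanish.

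After a linear change of the variables $h$, our polynomial is thus a constant multiple of $H_\kk$. Lemma~\ref{lem:hankel} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Regard $\det V$ as a polynomial in the coordinates given by an $R$-basis of $\HH$. By Section~\ref{sec:krylov} and Proposition~\ref{prop:krylov}, it has the approximation property. Take $S\supset S_0$ and $c=1$, and approximate the solutions of Lemma~\ref{lem:local}. The resulting coordinates lie in $R_S$ and in $\OO_a$ for every $a\in S$, so they are polynomials. We obtain $(V,W)\in\HH$ with $\det V=1$, and we put $F=WV^{-1}$.
\end{proof}

\subsection{The Cases of Equality (Step 4)}

Without strictness, a unimodular $V$ need not exist (Example~\ref{ex:pic}). The feedback itself can still be approximated.

\begin{proposition}\label{prop:feedback}
Let $(\kappa,\phi)$ be admissible, with $\phi_1,\dots,\phi_m\in R[z]$. There is a finite set $S_0$ with the following property. Let $S\supset S_0$, and for $a\in S$ let $D_a$ be a $\kappa$-monic matrix over $L_a$ with invariant factors $\phi_1,\dots,\phi_m$. Then there is a $\kappa$-monic matrix $D$ over $R_S$, arbitrarily close to every $D_a$, such that $D(b)$ has invariant factors $\phi_1(b),\dots,\phi_m(b)$ for every $b\notin S$.
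\end{proposition}

\begin{proof}
We use induction on $m+n$. If $n=0$, then $D=I$.

Suppose first that the data are strict. Write $D_a=D_{f_a}$. Choose a unit $c$ of $R_S$ that has the same order as $\Delta(f_a)$ at each $a\in S$. After rescaling $f_a$ we have $\Delta(f_a)=c$. Proposition~\ref{prop:krylov} gives $f$ over $R_S$, close to every $f_a$, with $\Delta(f)=c$. Then $D=D_f$ is as required, since $\Delta(f)$ does not vanish outside $S$.

Suppose now that $r_j=\rho_j$ for some $1\le j<\nu_1$. Let $l$ be the number of indices with $\kappa_i>j$. Then
\[
 \sum_{i\le l}(\kappa_i-j)=n-r_j=n-\rho_j=\sum_i\max(\nu_i-j,0)\ \ge\ \sum_{i\le l}(\nu_i-j).
\]
Since $n-\rho_j>0$, we have $l\ge1$. By \eqref{eq:dom} the last inequality is an equality, so
\begin{equation}\label{eq:tight}
 \kappa_1+\dots+\kappa_l=\nu_1+\dots+\nu_l,\qquad \nu_l\ge j\ge1 .
\end{equation}

\emph{Case $l=m$.} The nonconstant polynomial $\phi_m$ divides every entry of $D_a$. The quotient is monic for the indices $\kappa_i-\nu_m$, and its invariant factors are $\phi_i/\phi_m$. These data are admissible. We apply the induction hypothesis to the quotients and multiply the result by $\phi_m$.

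\emph{Case $l<m$.} Consider the submodule of $M(D_a)$ generated by $e_1,\dots,e_l$. It has at most $l$ nonconstant invariant factors, and they divide $\phi_1,\dots,\phi_l$ respectively. It also contains the independent vectors $z^\alpha e_i$ with $i\le l$ and $\alpha<\kappa_i$. By \eqref{eq:tight}, these vectors span it, and its invariant factors are exactly $\phi_1,\dots,\phi_l$. It is therefore a direct summand, and
\[
 D_a=\begin{pmatrix}D'_a&0\\ Z_a&D''_a\end{pmatrix},
\]
where $D'_a$ has invariant factors $\phi_1,\dots,\phi_l$ and $D''_a$ has invariant factors $\phi_{l+1},\dots,\phi_m$. Both sets of data are admissible by \eqref{eq:dom} and \eqref{eq:tight}.

A splitting $M(D''_a)\to M(D_a)$ sends the generators to the rows of $[Y_a,\ I]$, for some matrix polynomial $Y_a$. It respects the relations $D''_a$, so the rows of $D''_aY_a-Z_a$ are combinations of the rows of $D'_a$. (This is Roth's criterion \cite{Roth}.) Thus $Z_a$ is the remainder of $D''_aY_a$ modulo the rows of $D'_a$.

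By induction, choose $D'$ and $D''$ close to the $D'_a$ and $D''_a$. Choose $Y$ over $R_S[z]$ close to every $Y_a$, with degree in $z$ at most the largest of theirs. Let $Z$ be the remainder of $D''Y$ modulo the rows of $D'$. Then
\[
 D=\begin{pmatrix}D'&0\\ Z&D''\end{pmatrix}
\]
is $\kappa$-monic over $R_S$ and close to every $D_a$. Block row and column operations over $R_S[z]$ reduce it to $D'\oplus D''$, so it has the required invariant factors at every $b\notin S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Clearly (3) implies (2), and (2) implies (1) by Theorem~\ref{thm:field}. Assume (1), and take $U,G,F_*$ over $L$ as in Theorem~\ref{thm:field}. Choose $S$ to contain the exceptional set of Proposition~\ref{prop:feedback} and the poles of $U^{\pm1}$, $G^{\pm1}$ and $F_*$. Enlarge it so that $C$ is similar over $R_S$ to its Frobenius form over $L$.

By \eqref{eq:change} and \eqref{eq:DF}, the matrices $F_a$ of Lemma~\ref{lem:local} correspond to $\kappa$-monic matrices $D_a$ with invariant factors $\phi_i$. Apply Proposition~\ref{prop:feedback} and transform back. We obtain $F$ over $R_S$, arbitrarily close to $F_a$ for every $a\in S$. Since $F_a$ has entries in $\OO_a$, the matrix $F$ is a polynomial. For $b\notin S$, both $(A+BF)(b)$ and $C(b)$ have invariant factors $\phi_i(b)$, so they are similar.

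It remains to extend these similarities, which we do by the constant rank argument of Wasow \cite{Was}. Consider the linear map
\[
 \mathcal L_F:V\mapsto(A+BF)V-VC .
\]
By Frobenius's formula for the dimension of a centralizer, its nullity at every $b\notin S$ is $\sum_{i,i'}\min(\nu_i,\nu_{i'})$. This is then also its nullity over $L$. The Smith form of $\mathcal L_F$ over $R$ now shows that every null vector at $b$ is the value of a polynomial null vector. This proves (3) at $b$.

For $a\in S$, the map $\mathcal L_{F_a}$ has the same nullity over $L_a$, and $V_a$ is in its kernel. Among matrices of equal rank the kernel varies continuously, by Cramer's rule. So if $F$ was taken close enough to $F_a$, then $\mathcal L_F$ has a null vector close to $V_a$, and hence one in $GL_n(\OO_a)$. That null vector is an $\OO_a$-linear combination of a basis of the kernel over $R$. Replacing the coefficients by their values at $a$ gives a polynomial null vector that is invertible at $a$.
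\end{proof}

\subsection{Unimodular Multipliers (Step 5)}

\begin{proof}[Proof of Theorem~\ref{thm:smith}]
If $C_1$ is the companion matrix of $\phi$, elementary operations over $R[z]$ reduce $zI-C_1$ to $\diag[1,\dots,1,\phi]$. So (2) implies (3). Setting $\lambda=a$ in (3) and using Theorem~\ref{thm:field} gives (1).

Assume (1). Apply Theorem~\ref{thm:local} to the constant nilpotent matrix with Jordan blocks of sizes $\nu_i$. After a feedback, we may assume that $A(a)$ is nilpotent with these block sizes for every $a$. We show by induction on $n$ that (2) holds for every reachable pair with this property. There is nothing to prove when $n=0$.

Put $t=\nu_1$. The matrix $A^{t-1}B$ is nonzero at every point, because $A^t=0$, $A(a)^{t-1}\ne0$ and the pair is reachable. Its Smith form over $R$ therefore begins with $1$, and there is $g\in R^m$ such that $A^{t-1}Bg$ vanishes nowhere. The Jordan chain
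\[
 Bg,\ ABg,\ \dots,\ A^{t-1}Bg
\]
is then independent at every point, so it extends to a basis of $R^n$. In that basis
\[
 A=\begin{pmatrix}J&*\\0&A'\end{pmatrix},\qquad
 B=\begin{pmatrix}*\\B'\end{pmatrix},\qquad Bg=e_1,
\]
where $J$ is the $t\times t$ matrix with ones on the subdiagonal. The pair $(A',B')$ is reachable. A cyclic subspace of maximal dimension has an invariant complement, so $A'(a)$ has block sizes $\nu_2,\nu_3,\dots$ for every $a$.

By induction, a feedback $[0,F']$ and a change of the last $n-t$ basis vectors bring $A$ to the form
\[
 \begin{pmatrix}J&Z\\0&C'\end{pmatrix},
\]
where $C'$ is the direct sum of the companion matrices of $\phi_2,\phi_3,\dots$. Since $Bg=e_1$, a further feedback changes the first row arbitrarily and leaves the other rows alone. We choose its first $t$ entries so that $J$ becomes the companion matrix $C_1$ of $\phi_1$.

Next we solve $C_1Y-YC'+Z=0$ over $R$. Rows $2,\dots,t$ of this equation read $Y_{i-1}=Y_iC'-Z_i$, and they determine $Y$ once we put $Y_t=0$. The first row is satisfied by our choice of $Z_1$, which is still free. Then
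\[
 \begin{pmatrix}I&-Y\\0&I\end{pmatrix}
 \begin{pmatrix}C_1&Z\\0&C'\end{pmatrix}
 \begin{pmatrix}I&Y\\0&I\end{pmatrix}
 =\begin{pmatrix}C_1&0\\0&C'\end{pmatrix},
\]
which proves (2).
\end{proof}

\begin{rmk}
In the special case $\nu_1=n$, the vector $Bg$ is a cyclic vector of the closed loop. This is the cyclization property considered in \cite{BSSV,Sch,SS}.
\end{rmk}

\section{Consequences and Examples}\label{sec:ex}

In the three corollaries, $K$ is algebraically closed of characteristic zero. The first shows that two inputs suffice to reach every similarity class over $R$ that is nonderogatory at all points.

\begin{corollary}\label{cor:two}
Let $(A,B)$ be reachable over $R$, with $B$ of rank at least $2$ over $L$. If $C\in R^{n\times n}$ and $C(a)$ is nonderogatory for every $a$, then some $A+BF$ is similar to $C$ over $R$.
\end{corollary}

\begin{proof}
We have $\rho_j(a)=\min(j,n)\le r_j(a)$, and $r_j\ge j+1$ for $1\le j<n$. So Theorem~\ref{thm:strict} applies.
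\end{proof}

The second concerns deadbeat control of $x_{i+1}=Ax_i+Bu_i$. One polynomial feedback brings the whole family to rest in the time that its slowest member needs.

\begin{corollary}
Let $(A,B)$ be reachable over $R$, and let $k$ be the largest controllability index of any $(A(a),B(a))$. Then $(A+BF)^k=0$ for some $F\in R^{m\times n}$, and no smaller exponent is possible.
\end{corollary}

\begin{proof}
Let $\nu=(k,\dots,k,k')$ have sum $n$, with $0\le k'<k$. It satisfies \eqref{eq:dom} at every point. Apply Theorem~\ref{thm:smith} with $\phi_i=z^{\nu_i}$. Minimality follows from \eqref{eq:dom} with $l=1$.
\end{proof}

The third is a version with a parameter of the inverse problem for monic matrix polynomials, whose solution over a field is classical \cite[Chapter~1]{GLR}.

\begin{corollary}
Let $C\in R^{n\times n}$ with $n=md$. There is a matrix polynomial
\[
 D=z^dI+z^{d-1}D_{d-1}+\dots+D_0,\qquad D_i\in R^{m\times m},
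\]
such that $D(a)$ and $zI-C(a)$ have the same elementary divisors for every $a$, if and only if no eigenvalue of any $C(a)$ has geometric multiplicity greater than $m$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:local} and \eqref{eq:DF} to $(A_\kappa,B_\kappa)$ with $\kappa=(d,\dots,d)$. Here $r_j(a)=\min(n,jm)$. The largest geometric multiplicity is $\rho_1(a)$, and $\rho_j(a)\le\min(n,j\rho_1(a))$. So the inequalities hold exactly when $\rho_1(a)\le m$.
\end{proof}

The following examples concern the hypotheses.

\begin{example}\label{ex:pic}
Strictness cannot be omitted from Theorem~\ref{thm:strict}. Take
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
 B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
 C=\begin{pmatrix}0&\lambda\\ \lambda^2-1&0\end{pmatrix}.
\]
No $C(a)$ is scalar, so the conditions of Theorem~\ref{thm:local} hold. Every $A+BF$ has the cyclic vector $B$ over $R$. But for $v=(x;y)\in R^2$,
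\[
 \det[v,Cv]=(\lambda^2-1)x^2-\lambda y^2 .
\]
When they are nonzero, the two terms have positive degrees of different parity. So this determinant is never a nonzero constant, and no $A+BF$ is similar to $C$ over $R$.
\end{example}

\begin{example}
All three theorems fail for $K=\RR$, even if the hypotheses are imposed at all complex points. Following \cite{BSSV}, take
\[
 A=\begin{pmatrix}0&0\\ \lambda&0\end{pmatrix},\qquad
 B=\begin{pmatrix}1&0\\0&\lambda^2-1\end{pmatrix},
\]
and let $C$ be the companion matrix of $z^2+1$. The pair is reachable, the inequalities hold at every point, and the generic data are strict. For real $F$, the lower left entry of $A+BF$ equals $\pm1$ at $\lambda=\pm1$, so it vanishes at some real point. There $A+BF$ has real eigenvalues and is not similar to $C$.
\end{example}

\section{Discussion}

The main idea of the construction is that Rosenbrock's inequalities control the geometry of the singular solutions of \eqref{eq:syl}, and not only the existence of nonsingular ones. Strict inequalities make the hypersurface $\det V=0$ irreducible. This allows most of the unknowns to be fixed by interpolation without losing solvability at any point. What remains is a determinant of Hankel blocks, whose extraneous zeros are removed by a linear equation or by a square root. When an inequality is an equality, the problem has a common factor or a triangular form, and it reduces to smaller ones.

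The restriction to one parameter is essential. Tannenbaum \cite{Tan} showed that over $\CC[\lambda_1,\lambda_2]$ even the eigenvalues of a reachable pair cannot always be assigned.

Two questions are left open. We have not bounded the degree of $F$, which may grow each time new points are added to $S$. Also, when the generic data are not strict and $C$ is not in Frobenius form, Theorem~\ref{thm:local} gives only local similarity. Example~\ref{ex:pic} shows that there can then be a further obstruction to unimodular similarity, and we have not determined it in general.

\begin{thebibliography}{99}

\bibitem{BPZ} I.~Baraga\~na, F.~Puerta, I.~Zaballa. A local parametrization of the state-feedback matrices in the pole assignment problem. arXiv:2511.20029, 2025.

\bibitem{BKU} J.~Brewer, D.~Katz, W.~Ullery. Pole assignability in polynomial rings, power series rings, and Pr\"ufer domains. \emph{J. Algebra} 106 (1987), 265--286.

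\bibitem{BKS} J.~Brewer, L.~Klingler, W.~Schmale. $\CC[y]$ is a CA-ring and coefficient assignment is properly weaker than feedback cyclization over a PID. \emph{J. Pure Appl. Algebra} 97 (1994), 265--273.

\bibitem{Bru} P.~Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika} 6 (1970), 173--188.

\bibitem{BSSV} R.~Bumby, E.~D.~Sontag, H.~J.~Sussmann, W.~Vasconcelos. Remarks on the pole-shifting problem over rings. \emph{J. Pure Appl. Algebra} 20 (1981), 113--127.

\bibitem{Byr} C.~I.~Byrnes. On the control of certain deterministic, infinite-dimensional systems by algebro-geometric techniques. \emph{Amer. J. Math.} 100 (1978), 1333--1381.

\bibitem{CX} Y.~Cao, F.~Xu. Strong approximation with Brauer--Manin obstruction for toric varieties. \emph{Ann. Inst. Fourier} 68 (2018), 1879--1908.

\bibitem{CTX} J.-L.~Colliot-Th\'el\`ene, F.~Xu. Strong approximation for the total space of certain quadric fibrations. \emph{Acta Arith.} 157 (2013), 169--199.

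\bibitem{GLR} I.~Gohberg, P.~Lancaster, L.~Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.

\bibitem{Kai} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{Mor} A.~S.~Morse. Ring models for delay-differential systems. \emph{Automatica} 12 (1976), 529--531.

\bibitem{Ros} H.~H.~Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, 1970.

\bibitem{Roth} W.~E.~Roth. The equations $AX-YB=C$ and $AX-XB=C$ in matrices. \emph{Proc. Amer. Math. Soc.} 3 (1952), 392--396.

\bibitem{Sch} W.~Schmale. Three-dimensional feedback cyclization over $\CC[y]$. \emph{Systems Control Lett.} 12 (1989), 327--330.

\bibitem{SS} W.~Schmale, P.~K.~Sharma. Cyclizable matrix pairs over $\CC[x]$ and a conjecture on Toeplitz pencils. \emph{Linear Algebra Appl.} 389 (2004), 33--42.

\bibitem{SW} M.~Sch\"onlein, F.~Wirth. Ensemble feedback methods for families of linear systems. arXiv:2606.22192, 2026.

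\bibitem{Tan} A.~Tannenbaum. Polynomial rings over arbitrary fields in two or more variables are not pole assignable. \emph{Systems Control Lett.} 2 (1982), 222--224.

\bibitem{Was} W.~Wasow. On holomorphically similar matrices. \emph{J. Math. Anal. Appl.} 4 (1962), 202--206.

\bibitem{WY} J.~Wilkening, J.~Yu. A local construction of the Smith normal form of a matrix polynomial. \emph{J. Symbolic Comput.} 46 (2011), 1--22. arXiv:0809.2978.

\bibitem{Zab} I.~Zaballa. Interlacing and majorization in invariant factor assignment problems. \emph{Linear Algebra Appl.} 121 (1989), 409--421.

\end{thebibliography}

\end{document}
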